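# Square-Root Regret in Polynomial Time against Gaussian Policies of Bounded Mean: Mixing Online MDPs with a Simulator and Full Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret guarantee of online policy gradient in continuous Markov decision processes requires the average reward to be concave in the policy parameter. We show that for Gaussian policies, a different algorithm removes this requirement at polynomial cost. The rewards are bounded and fixed in advance. The agent has a simulator, can evaluate past reward functions, and may leave the policy class. If one Gaussian policy mixes, our algorithm has regret $O(\sqrt T)$ against every Gaussian policy of the same variance whose mean stays within $b$ standard deviations of it. It uses polynomially many operations in $T$, and neither bound depends on any dimension. More generally, a two-sided neighborhood of a mixing policy admits such a guarantee exactly when the modulus defining it is bounded by a power. When all policies have mixing time $\tau$ and $b\ge1$, the least possible degree of the polynomial in the Gaussian case is $\tau b^2/4+O(\tau b\log(2\tau b))$.

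## 1 Introduction

In an online Markov decision process (MDP), an agent acts for $T$ steps under fixed dynamics while the reward function changes arbitrarily. Its regret is the reward it loses relative to the best fixed policy in some class.

For finite mixing MDPs, regret $O(\sqrt T)$ is attainable (Even-Dar, Kakade, & Mansour, 2009; Dick, György, & Szepesvári, 2014), but the computation grows with the number of states. Keeping one weight per policy (Abbasi-Yadkori, Bartlett, Kanade, Seldin, & Szepesvári, 2013) instead takes time exponential in the number of policy parameters.

Ma, Zhao, Hatano, and Sugiyama (2016) treated continuous states and actions with an online policy gradient (OPG) algorithm, taking the Gaussian policy as their main example. They obtained regret $O(\sqrt T)$ when the average reward is concave in the parameter and left the nonconcave case open. Later efficient methods use other structure, such as linear dynamics (Cohen et al., 2018), linear MDPs (Liu, Wei, & Zhou, 2026), or a compatible convex reparameterization (Ghai, Lu, & Hazan, 2022). Without compatibility, online gradient descent can have linear regret even under hidden convexity (Barakat, Kontogiannis, Pollatos, Panageas, & Varvitsiotis, 2026). General nonconvex losses can be handled given a global optimization oracle (Suggala & Netrapalli, 2020).

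For a fixed discounted reward, simulation avoids any dependence on the state space. Sparse sampling has quasi-polynomial cost in the inverse accuracy (Kearns, Mansour, & Ng, 2002), and multilevel sampling makes the cost polynomial for finite action sets (Beck, Jentzen, Kleinberg, & Kruse, 2023). Polynomial bounds are also known at a fixed strength of entropy regularization (Grill, Domingues, Ménard, Munos, & Valko, 2019), including for continuous actions (Meunier, Reisinger, & Zhang, 2025). Sublinear regret, however, requires that strength to vanish.

In this paper, we give what is, to our knowledge, the first polynomial-time algorithm with regret $O(\sqrt T)$ that needs no structure on the dynamics beyond mixing and none on the rewards beyond boundedness. We assume a simulator and full feedback throughout.

- If one Gaussian policy mixes, the algorithm competes with all Gaussian policies of the same variance whose means are within a bounded distance of its mean. The means may be linear functions, neural networks, or any measurable functions (corollary 1).
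- A two-sided neighborhood of a mixing policy admits regret $O(T^{1-\alpha})$ in polynomial time for some $\alpha>0$ if and only if its modulus is bounded by a power. In that case $\alpha=1/2$ is attainable (theorem 2).
- When all policies mix, we determine the optimal degree of the polynomial for Gaussian policies, to leading order in the radius of the class (theorem 3).
- Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm that fixes a parameter before seeing the state, as OPG does, has such a guarantee (proposition 1).

Several ingredients come from earlier work. Guan, Raginsky, and Willett (2014) solve a regularized control problem on the past costs. Ghasemipour, Schuurmans, and Gu (2021) use a Bellman operator that maximizes over sampled actions. Telescoping over accuracy levels follows Giles (2008) and Beck et al. (2023). Cen, Cheng, Chen, Wei, and Chi (2022) prove local quadratic convergence of soft policy iteration. We add action samples of heavy-tailed size, which cover a Gaussian class in every dimension while preserving mixing. We also give a clipped multilevel recursion whose branching does not depend on the regularization.

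Section 2 defines the problem and section 3 the algorithm. Section 4 gives the guarantees and section 5 the lower bounds. The remaining proofs are in the appendixes.

## 2 Online Markov Decision Process

An instance consists of:

- Standard Borel spaces $S$ of states and $A$ of actions.
- A transition kernel $p(\cdot|s,a)$ and a law for the initial state $s_1$.
- Measurable reward functions $r_1,\dots,r_T$, chosen before the interaction.
- A reference policy $\pi_0(\cdot|s)$.

At step $t$, the agent sees $s_t$, computes, and takes an action $a_t$. It may sample from $\pi_0(\cdot|s)$ and $p(\cdot|s,a)$, and evaluate $r_i(s,a)$ for $i<t$, at points of its choice. Its *work* is the worst-case total number of such calls, real steps, uniform random draws, and operations on real numbers (including $\exp$, $\log$, and rounding). Polynomial time means polynomial work.

Let $J_{\mathcal A}$ and $J_\pi$ be the expected total rewards of an algorithm $\mathcal A$ and a stationary policy $\pi$. The regret against a class $\Pi$ is

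$$\mathrm{Reg}(T)=\sup_{\pi\in\Pi}J_\pi-J_{\mathcal A}.$$

Write $\mathrm{sp}(f)=\sup f-\inf f$ and $\mathrm{TV}(\mu,\mu')=\sup_E|\mu(E)-\mu'(E)|$. For two policies, TV denotes the supremum over states. Let

$$Pu(s,a)=\int u(s')\,p(ds'|s,a),\qquad \pi Q(s)=\int Q(s,a)\,\pi(da|s),\qquad P^\pi=\pi P.$$

For $\tau\ge1$, put $\gamma=e^{-1/\tau}$ and $H=1/(1-\gamma)\le\tau+1$. A policy is *$\tau$-mixing* if

$$\mathrm{TV}\big(P^\pi(s,\cdot),P^\pi(s',\cdot)\big)\le\gamma\quad\text{for all }s,s'. \tag{2.1}$$

Then $P^\pi$ contracts both spans of functions and TV distances between distributions by the factor $\gamma$. It has a unique stationary law, under which we denote the mean of $\pi r_t$ by $\rho_t(\pi)$.

Condition 2.1 is that of Even-Dar et al. (2009). We read assumption 1 of Ma et al. (2016) in this sense, since the printed formula places the absolute value inside the inner integral.

## 3 Menu-Based Regularized Leader Algorithm

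### 3.1 Random Menus

A *menu* at $s$ is a random list of actions $(a_1,\dots,a_n)$. Its size $n\ge1$ is drawn first, from a law that does not depend on $s$. Given $n$, the entries can be generated with $O(n)$ work, and each has marginal law $\pi_0(\cdot|s)$. Following the selection inequalities of Artstein (1983), define

$$\Pi_{\rm menu}=\big\{\pi:\ \pi(E|s)\le\Pr(a_i\in E\text{ for some }i)\ \text{ for all }s,E\big\}.$$

Every rule that picks an entry of the menu induces a policy in this class.

For $x\in\mathbb R^n$, let

$$\mathrm{lme}(x)=\log\Big(\frac1n\sum_ie^{x_i}\Big),\qquad q(x)_i=\frac{e^{x_i}}{\sum_je^{x_j}}.$$

When a state and a menu are given, we identify a function $Q$ with the vector $(Q(s,a_i))_{i\le n}$. For a bounded reward $R$, define

$$\mathcal T_Ru(s)=\mathbb E\,\mathrm{lme}(R+Pu),$$

where the expectation is over the menu at $s$. Under the assumptions of section 4.1, there are a bounded function $h$ and a number $\lambda$ with

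$$\mathcal T_Rh=h+\lambda \tag{3.1}$$

(see appendix A). Let $\pi_R$ be the policy that draws a menu and picks an entry with probabilities $q(R+Ph)$.

### 3.2 Algorithm

The algorithm takes as input $T$, a target exponent $\alpha\in(0,1/2]$, and the constants $\tau,M,\beta$ of section 4.1. Set

$$\Lambda=\beta+\log M,\quad L=2+\log M,\quad \eta=\sqrt{\Lambda/H^3}\;T^{\alpha-1},\quad B=\eta T,\quad \omega=\frac1{6H^3(B+1)T}.$$

At step $t$, it imitates $\pi_R$ for $R=R_t=\eta\sum_{i<t}r_i$, which takes values in $[0,B]$.

A *sampler* is a randomized routine $Z(s)$ whose output has a known bound $V$ in absolute value. Its *error* is $\mathrm{sp}(\mathbb EZ-h)$. Every call uses fresh randomness. We use two operations on samplers.

**Select$(Z,s)$.** Draw $n$.

- If $n>M\omega^{-\beta}$, return an action drawn from $\pi_0(\cdot|s)$. In law, this is the same as picking an entry with the uniform weights $w=\mathrm{unif}$.
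- Otherwise, draw the entries. Let $\hat Q_i$ be $R(s,a_i)$ plus the average of $\lceil nV^2/\omega^2\rceil$ values $Z(s')$, each at a fresh $s'\sim p(\cdot|s,a_i)$. Return an entry picked with the weights $w=q(\hat Q)$.

**Refine$(Z)$.** This is a new sampler. From its input state, it simulates $\lceil\tau\log(1/\omega)\rceil$ steps with actions from Select$(Z,\cdot)$. It returns the sum of $R(s,a)-\mathrm{KL}(w\|\mathrm{unif})$ over these steps.

The menu-based regularized leader (MRL) algorithm is as follows.

- For $t=1,\dots,T$:
  1. Observe $s_t$ and set $R=R_t$.
  2. Let $Z_0$ be the sampler of section 3.3.
  3. Let $Z_{j+1}=\text{Refine}(Z_j)$ for $0\le j<j_*$, where $j_*=\lceil\log_2L\rceil$.
  4. Take the action $a_t=\text{Select}(Z_{j_*},s_t)$.

Steps 2 and 3 only define routines. These are run at the states that step 4 requests.

### 3.3 Multilevel Sampler

Put

$$\kappa=1/L,\qquad \gamma_1=e^{-(1-\kappa)/\tau},\qquad \varepsilon_k=3B\gamma_1^k,\qquad \nu=\lceil1440\,\tau L\rceil.$$

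We recursively define routines $D_l(s)$, $l\ge1$, with outputs in $[-\varepsilon_l,\varepsilon_l]$. Let $Y_0=R$. For $k\ge1$, let $Y_k(s,a)$ draw $s'\sim p(\cdot|s,a)$ and return $D_k(s')$.

To compute $D_l(s)$, put $\nu_k=\nu^{l-k}$ and proceed as follows.

1. For each $j=0,\dots,l-1$, average $\nu_j^2$ independent trials of the following kind. Draw $n$, and return $0$ if $n>M\nu_j^\beta$. Otherwise draw the entries. For each $k\le j$, form the vector $\bar Y_k\in\mathbb R^n$ whose $i$th coordinate averages $\lceil2\nu_k^2\log(2n)\rceil$ calls to $Y_k(s,a_i)$. Return
$$\mathrm{lme}\Big(\sum_{k\le j}\bar Y_k\Big)-\mathrm{lme}\Big(\sum_{k<j}\bar Y_k\Big).$$
2. Add these $l$ averages. For each $k=1,\dots,l-1$, subtract the average of $\nu_k^2$ calls to $D_k(s)$. Call the result $X(s)$.
3. Compute $X(s_1)$ in the same way. Return $X(s)-X(s_1)$, clipped to $[-\varepsilon_l,\varepsilon_l]$.

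Finally, set

$$Z_0=D_1+\dots+D_{l_*},\qquad l_*=\Big\lceil\frac{\tau}{1-\kappa}\log(3BH^2T^\kappa)\Big\rceil.$$

Each $D_l$ estimates the Bellman residual left by the earlier levels. It needs only constant *relative* accuracy, so the number of calls it makes to level $k$ is bounded in terms of $l-k$, independently of $T$. This is what makes the work polynomial. The refinement steps then supply the remaining accuracy more cheaply than further levels would.

## 4 Regret Analysis with Full Feedback

### 4.1 Assumptions

**Assumption 1.** Every policy in $\Pi_{\rm menu}$ is $\tau$-mixing.

**Assumption 2.** There are $M,\beta\ge1$ such that $\Pr(n>Mz^\beta)\le1/z$ for all $z\ge1$.

**Assumption 3.** All rewards lie in $[0,1]$.

Assumption 2 allows $\mathbb En=\infty$ but implies $\mathbb E\log n\le\Lambda$. For a finite action set, the menu can list all actions in random order. Then $M=|A|$ and $\Pi_{\rm menu}$ contains every stationary policy. Section 4.3 constructs menus for continuous actions and derives assumption 1 from the mixing of $\pi_0$ alone.

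### 4.2 Regret Bound without Concavity

In this section, $O(\cdot)$ hides absolute constants, and $K$ denotes constants that depend only on $\tau,M,\beta$.

**Theorem 1.** *Under assumptions 1 to 3, for $T\ge2$ and $\alpha\in(0,1/2]$, the regret of MRL against $\Pi_{\rm menu}$ satisfies*

$$\mathrm{Reg}(T)\le\tfrac52\sqrt{\Lambda H^3}\;T^{1-\alpha}+4H.$$

*Its work is at most $KT^{\chi}$, where*

$$\chi=\alpha\tau\log M+O\big(\beta\tau\log(\tau L)\big).$$

We condition on $s_1$ throughout. Let $(h_t,\lambda_t)$ solve equation 3.1 for $R_t$, and split the regret as

$$J_\pi-J_{\mathcal A}=\Big(J_\pi-\frac{\lambda_{T+1}}\eta\Big)+\Big(\frac{\lambda_{T+1}}\eta-J_{\mathcal A}\Big). \tag{4.1}$$

Lemmas 1 and 2 bound the two terms and are proved in appendix B.

**Lemma 1.** *Every $\pi\in\Pi_{\rm menu}$ satisfies $J_\pi-\lambda_{T+1}/\eta\le\Lambda/\eta+H$.*

**Lemma 2.** *If the agent follows nonrandom policies $\hat\pi_t$ with $\mathrm{TV}(\hat\pi_t,\pi_{R_t})\le1/T$, then*

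$$\lambda_{T+1}/\eta-J_{\mathcal A}\le\tfrac32\eta H^3T+3H.$$

Lemmas 3 and 4 control the samplers and are proved in appendixes C and D.

**Lemma 3.** *The sampler $D_1+\dots+D_l$ has error at most $H\varepsilon_{l+1}$. One call takes work $O(T\Gamma^l)$, where $\log\Gamma=\log M+O(\beta\log(\tau L))$.*

**Lemma 4.** *Let $Z$ have error $\delta$. The policy induced by Select$(Z,\cdot)$ is within $\delta/4+3\omega/2$ of $\pi_R$ in TV. The error $\delta'$ of Refine$(Z)$ satisfies*

$$H\delta'\le\frac{(H\delta)^2}4+\frac1{2T}.$$

**Proof of theorem 1.** Let $\delta_j$ be the error of $Z_j$. Lemma 3 and the choice of $l_*$ give $H\delta_0\le T^{-\kappa}$. By lemma 4 and induction,

$$H\delta_j\le\max\{T^{-\kappa2^j},1/T\}.$$

Thus $\delta_{j_*}\le1/T$, and the policy used at step $t$ is within $1/T$ of $\pi_{R_t}$. This policy, averaged over the fresh randomness of step $t$, is nonrandom because the rewards are fixed in advance. Equation 4.1 and lemmas 1 and 2 bound the regret by $\Lambda/\eta+\frac32\eta H^3T+4H$. Since $T^\alpha\le T^{1-\alpha}$, the first claim follows.

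For $\alpha,\kappa\le1/2$, we have $(\alpha+\kappa)/(1-\kappa)\le\alpha+3\kappa$. By lemma 3, a call to $Z_0$ therefore takes work at most

$$KT^{1+\tau(\alpha+3/L)\log\Gamma}\le KT^{\alpha\tau\log M+O(\beta\tau\log(\tau L))}.$$

For $Z_0$ we may take $V=3Bl_*$, and for a refined sampler

$$V=\lceil\tau\log(1/\omega)\rceil\big(B+\log(M\omega^{-\beta})\big).$$

In both cases $V\le KT$. Also $1/\omega\le KT^{3/2}$. Hence each refinement, and the final selection, multiplies the work by at most $KT^{O(\beta)}$. There are $j_*+1=O(\log L)$ such factors and $T$ steps. ∎

### 4.3 Neighborhoods of One Mixing Policy

A *modulus* is a concave nondecreasing function $g:[0,1]\to[0,\infty)$ with $g(0)=0$ and $g(1/2)\ge1$. It defines the two-sided neighborhood

$$\Pi_g=\big\{\pi:\ \pi(E|s)\le g(\pi_0(E|s))\text{ and }\pi_0(E|s)\le g(\pi(E|s))\text{ for all }s,E\big\}.$$

In words, actions that are rare under one policy are rare under the other.

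**Lemma 5.** *Let $g(u)\le(Cu)^{1/\beta}$, where $C\ge1$ and $\beta\ge1$ is an integer. There is a menu that satisfies assumption 2 with this $\beta$ and*

$$M=\lceil\beta+4^\beta C(2+\log C)\rceil,$$

*and for which $\Pi_g\subseteq\Pi_{\rm menu}$. If $\pi_0$ is $\tau_0$-mixing, then assumption 1 holds with $\tau=2C(2\tau_0+2)^\beta$.*

The proof is in appendix E. The power bound turns out to be necessary as well.

**Theorem 2.** *Fix a modulus $g$ and $\tau_0\ge1$. Consider all instances with rewards in $[0,1]$ in which $\pi_0$ is $\tau_0$-mixing. The following are equivalent, where all bounds must be uniform over these instances.*

1. *There are $C,\beta\ge1$ with $g(u)\le(Cu)^{1/\beta}$ for all $u$.*
2. *Some algorithm with work polynomial in $T$ has regret at most a constant times $\sqrt T$ against $\Pi_g$.*
3. *For some $\alpha>0$, some algorithm with work polynomial in $T$ has regret at most a constant times $T^{1-\alpha}$ against $\Pi_g$.*

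In statement 1 we may enlarge $C$ and $\beta$ so that $\beta$ is an integer. Statement 2 then follows from lemma 5 and theorem 1, and it implies statement 3. Appendix F proves that statement 3 implies statement 1.

Now let $\pi_0(\cdot|s)=\mathcal N(\mu_0(s),\sigma^2I)$, in any dimension, and define

$$\mathcal G_b=\big\{\mathcal N(\mu(s),\sigma^2I):\ \mu\text{ measurable},\ \|\mu(s)-\mu_0(s)\|\le b\sigma\text{ for all }s\big\}.$$

For $\pi\in\mathcal G_b$ and $k\ge1$, the likelihood ratio in either direction has $k$th moment at most $e^{k(k-1)b^2/2}$. For an integer $\beta\ge2$, Hölder's inequality with $k=\beta/(\beta-1)$ gives $\mathcal G_b\subseteq\Pi_g$, where

$$g(u)=(Cu)^{1/\beta},\qquad C=2\exp\Big(\frac{\beta b^2}{2(\beta-1)}\Big). \tag{4.2}$$

The factor 2 ensures that $g(1/2)\ge1$. Taking $\beta=2$ and $\alpha=1/2$ gives the following.

**Corollary 1.** *Suppose that rewards lie in $[0,1]$ and the Gaussian policy $\pi_0$ is $\tau_0$-mixing. Put $\tau=16e^{b^2}(\tau_0+1)^2$. Then MRL has regret $O(\tau^{3/2}\sqrt{(1+b^2)T})$ against $\mathcal G_b$, with work $KT^{O(\tau\log\tau)}$.*

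The Gaussian model of Ma et al. (2016) has mean $\theta^\top\phi(s)$, with bounded features and $\theta$ in a compact set. Taking any member as $\pi_0$ places the whole model inside some $\mathcal G_b$. Corollary 1 thus gives their full-feedback rate in $T$ without their concavity assumption, against the globally best policy.

## 5 Lower Bounds on Computation

### 5.1 The Degree of the Polynomial

Consider all instances with a Gaussian reference policy and rewards in $[0,1]$ in which *every* stationary policy is $\tau$-mixing. Let $\chi^*(\alpha,\tau,b)$ be the infimum of the exponents $\chi$ for which some algorithm has work at most $K'T^\chi$ and regret at most $K'T^{1-\alpha}$ against $\mathcal G_b$. Here $K'$ must not depend on $T$ or on the instance, including its dimensions.

**Theorem 3.** *For $\tau,b\ge1$ and $\alpha\in(0,1/2]$,*

$$\frac{\alpha\tau b^2}2\le\chi^*(\alpha,\tau,b)\le\frac{\alpha\tau b^2}2+O\big(\tau b\log(2\tau b)\big).$$

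For the upper bound, take $\beta=\lceil b\rceil+1$ in equation 4.2. The menu of lemma 5 then has $\log M=b^2/2+O(b)$, and theorem 1 applies with the given $\tau$.

The lower bound is proved in appendix G. It holds even for a fixed reward, known dynamics, and comparators that are linear in $O(\log^2T)$ parameters. It relies on the reward being accessible only through pointwise evaluations.

The quantity $\tau b^2/2$ is the Kullback–Leibler divergence from $\pi_0$ that a comparator can accumulate in one mixing time. For fixed $\alpha$ and $\tau$, the ratio of the two bounds tends to one as $b\to\infty$.

### 5.2 Algorithms That Output a Parameter

OPG fixes a parameter $\theta_t$ and then applies it to whichever state arrives. MRL computes after seeing the state, and this difference matters.

**Proposition 1.** *Fix $\alpha>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm has all of the following properties.*

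- *It runs in time $\mathrm{poly}(N,T)$ in the bit model.*
- *It chooses the parameter $\theta_t\in[-1,1]^N$ of the policy $\mathcal N(\theta_t^\top\phi(s),1)$ before seeing $s_t$.*
- *Its regret against these policies is at most $\mathrm{poly}(N)T^{1-\alpha}$.*

*This holds even for $b=1$, independent states, and a fixed reward.*

The proof is in appendix H.

## 6 Conclusion

With a simulator, full feedback, and one mixing reference policy, regret $O(\sqrt T)$ against Gaussian policies with bounded mean shift is attainable in polynomial time without concavity. Among two-sided neighborhoods of such a reference policy, a power bound on the modulus is exactly what tractability requires.

These results concern complexity. The constants in MRL are large, and we do not propose it as a practical method. We have not treated bandit feedback or learning without a simulator. The optimal degree also remains open when $b$ is small or when only the reference policy is known to mix.

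## Appendix A: Properties of the Menu Operator

For $x,y\in\mathbb R^n$ and a probability vector $w$,

$$\mathrm{lme}(y)-\mathrm{lme}(x)=\langle\bar q,y-x\rangle,\qquad\bar q=\int_0^1q\big(x+z(y-x)\big)\,dz, \tag{A.1}$$

$$\mathrm{TV}(q(x),q(y))\le\frac{\mathrm{sp}(y-x)}4,\qquad\mathrm{KL}(q(y)\|q(x))\le\frac{\mathrm{sp}(y-x)^2}8, \tag{A.2}$$

$$\langle w,x\rangle-\mathrm{KL}(w\|\mathrm{unif})=\mathrm{lme}(x)-\mathrm{KL}(w\|q(x)). \tag{A.3}$$

Equation A.1 holds because $\nabla\mathrm{lme}=q$. It shows that lme is 1-Lipschitz in the maximum norm.

Along the segment from $x$ to $y$, the derivative of the mass of a set is the covariance of its indicator with $y-x$. This is at most $\mathrm{sp}(y-x)/4$ in absolute value, which gives the first part of equation A.2. The second part is Hoeffding's lemma, since the divergence equals $\mathrm{lme}(x)-\mathrm{lme}(y)-\langle q(y),x-y\rangle$. Equation A.3 follows by substituting the definition of $q$.

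By equation A.1, for bounded $R,R',u,u'$,

$$\mathcal T_{R'}u'-\mathcal T_Ru=\bar\pi(R'-R)+P^{\bar\pi}(u'-u), \tag{A.4}$$

where $\bar\pi\in\Pi_{\rm menu}$ picks an entry with the weights $\bar q$. By assumption 1, $\mathcal T_R$ is a $\gamma$-contraction on the Banach space of bounded measurable functions modulo constants, normed by the span. This gives equation 3.1.

Moreover, $\mathrm{sp}(u-h)\le\mathrm{sp}(u-\mathcal T_Ru)+\gamma\,\mathrm{sp}(u-h)$, so

$$\mathrm{sp}(u-h)\le H\,\mathrm{sp}(\mathcal T_Ru-u). \tag{A.5}$$

For $0\le R\le B$, taking $u=0$ gives $\mathrm{sp}(h)\le HB$.

## Appendix B: Proofs of Lemmas 1 and 2

**Lemma 1.** Let $Q=R_{T+1}+Ph_{T+1}$. Apply the definition of $\Pi_{\rm menu}$ to the sets $\{a:Q(s,a)>z\}$ and integrate over $z$. This gives

$$\pi Q(s)\le\mathbb E\max_iQ(s,a_i)\le\mathbb E\,\mathrm{lme}(Q)+\mathbb E\log n\le h_{T+1}(s)+\lambda_{T+1}+\Lambda.$$

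Integrating against the stationary law of $\pi$ cancels the terms in $h_{T+1}$ and leaves $\eta\sum_t\rho_t(\pi)\le\lambda_{T+1}+\Lambda$. By mixing, $J_\pi\le\sum_t(\rho_t(\pi)+\gamma^{t-1})$, and the lemma follows. ∎

**Lemma 2.** Put $v=h_{t+1}-h_t$. By equation A.4, there is $\bar\pi_t\in\Pi_{\rm menu}$ with

$$v+\lambda_{t+1}-\lambda_t=\eta\bar\pi_tr_t+P^{\bar\pi_t}v.$$

Taking spans gives $\mathrm{sp}(v)\le\eta H$. Integrating against the stationary law $\bar d_t$ of $\bar\pi_t$ gives $\lambda_{t+1}-\lambda_t=\eta\rho_t(\bar\pi_t)$. Since $\lambda_1=0$,

$$\lambda_{T+1}/\eta=\sum_{t=1}^T\rho_t(\bar\pi_t). \tag{B.1}$$

The function $\eta r_t+Pv$ has span at most $2\eta H$. By equation A.2, both $\bar\pi_t$ and $\pi_{R_{t+1}}$ are within $\eta H/2$ of $\pi_{R_t}$. Hence

$$\mathrm{TV}(\hat\pi_{t-k},\bar\pi_t)\le\frac1T+\frac{(k+1)\eta H}2\qquad(0\le k<t).$$

The law $d_i$ of $s_i$ satisfies

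$$\mathrm{TV}(d_{i+1},\bar d_t)\le\gamma\,\mathrm{TV}(d_i,\bar d_t)+\mathrm{TV}(\hat\pi_i,\bar\pi_t).$$

Unroll this recursion and add the discrepancy in the action at step $t$. Using $\sum_{k\ge1}(k+1)\gamma^{k-1}=H^2+H$, we obtain

$$\rho_t(\bar\pi_t)-\mathbb E\,r_t(s_t,a_t)\le\gamma^{t-1}+\frac{H+1}T+\frac{\eta H}2(H^2+H+1).$$

Summing over $t$ and applying equation B.1 proves the lemma. ∎

## Appendix C: Proof of Lemma 3

Write $\mathcal T=\mathcal T_R$. Define the nonrandom functions

$$u_l=\sum_{k=1}^l\mathbb ED_k,\qquad Q_j=R+Pu_j=\sum_{k=0}^j\mathbb EY_k,$$

with $u_0=0$ and $Q_{-1}=0$. By construction, $|Y_k|\le\varepsilon_k$ for every $k\ge0$.

**Accuracy of one level.** We have the telescoping sum

$$\mathcal Tu_{l-1}(s)=\sum_{j=0}^{l-1}\mathbb E\big[\mathrm{lme}(Q_j)-\mathrm{lme}(Q_{j-1})\big].$$

Both the $j$th bracket and each trial with index $j$ are bounded by $\varepsilon_j$ in absolute value. The estimate of the $j$th term has three sources of error.

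- Discarding large menus causes bias at most $\varepsilon_j/\nu_j$, by assumption 2.
- Given a retained menu, Hoeffding's maximal inequality gives $\mathbb E\|\bar Y_k-\mathbb EY_k\|_\infty\le\varepsilon_k/\nu_k$. Using the vectors $\bar Y_k$ therefore causes bias at most $2\sum_{k\le j}\varepsilon_k/\nu_k$.
- The average of the trials has standard deviation at most $\varepsilon_j/\nu_j$.

The estimate of $u_{l-1}(s)$ has expected absolute error at most $\sum_{k<l}\varepsilon_k/\nu_k$. Since $\gamma_1\ge1/3$, we have $\varepsilon_{l-d}/\nu_{l-d}\le\varepsilon_l(3/\nu)^d$. Adding all the errors,

$$\mathbb E\big|X(s)-(\mathcal Tu_{l-1}-u_{l-1})(s)\big|\le\varepsilon_l\sum_{d\ge1}(2d+3)(3/\nu)^d\le\frac{60\,\varepsilon_l}\nu. \tag{C.1}$$

**Decay of the residual.** We prove by induction that

$$\mathrm{sp}(\mathcal Tu_{l-1}-u_{l-1})\le\varepsilon_l. \tag{C.2}$$

For $l=1$, the left side is at most $B\le\varepsilon_1$. Assume equation C.2, and put

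$$\Delta(s)=(\mathcal Tu_{l-1}-u_{l-1})(s)-(\mathcal Tu_{l-1}-u_{l-1})(s_1).$$

Then $|\Delta|\le\varepsilon_l$, so clipping cannot increase the distance to $\Delta(s)$. Let $\xi=\kappa/(3\tau)$ and $f=\mathbb ED_l-\Delta$. Equation C.1 gives

$$|f|\le120\,\varepsilon_l/\nu\le\xi\varepsilon_l/4.$$

Now $u_l-u_{l-1}=\Delta+f$, and $u_l$ differs from $\mathcal Tu_{l-1}+f$ by a constant. Therefore

$$\mathrm{sp}(\mathcal Tu_l-u_l)\le\mathrm{sp}(\mathcal Tu_l-\mathcal Tu_{l-1})+\mathrm{sp}(f)\le\gamma\,\mathrm{sp}(\Delta+f)+\mathrm{sp}(f)\le(\gamma+\xi)\varepsilon_l.$$

This is at most $\varepsilon_{l+1}$, because $\gamma_1-\gamma=\gamma(e^{\kappa/\tau}-1)\ge\xi$. The induction is complete, and equation A.5 gives $\mathrm{sp}(u_l-h)\le H\varepsilon_{l+1}$.

**Work.** Let $W_k$ bound the work of a call to $Y_k$ or $D_k$, so that $W_0=O(T)$. With $k=l-d$, the number of calls from $D_l$ to level $k$ is at most

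$$2\Big(\nu_k^2+d\,\nu_k^2\,M\nu_k^\beta\big\lceil2\nu_k^2\log(2M\nu_k^\beta)\big\rceil\Big).$$

The other operations are bounded by a constant times the sum of these counts. Hence, for an absolute constant $c$,

$$W_l\le\sum_{d=1}^lML\,\nu^{c\beta d}\,W_{l-d}.$$

Take $\Gamma=2ML\nu^{c\beta}$. Then $ML\nu^{c\beta d}\Gamma^{-d}\le2^{-d}$, and induction gives $W_l\le W_0\Gamma^l$. Summing over the levels costs at most a further factor of 2. ∎

## Appendix D: Proof of Lemma 4

Let $Q=R+Ph$, and let $\pi\in\Pi_{\rm menu}$ be the policy induced by Select$(Z,\cdot)$. A menu is oversized with probability at most $\omega$.

On any other menu, let $\zeta$ be the largest absolute sampling error among the $\hat Q_i$. Summing their variances gives $\mathbb E\zeta^2\le\omega^2$. Also $\mathrm{sp}(\hat Q-Q)\le\delta+2\zeta$. Equation A.2 now gives the TV bound.

Define $f(s)=\mathbb E\,\mathrm{KL}(w\|q(Q))$. On an oversized menu, $w$ is uniform, and equation A.3 bounds the divergence by $\mathrm{sp}(Q)\le2HB$. On the other menus we use equation A.2. Thus

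$$0\le f\le\delta^2/4+\omega^2+2\omega HB.$$

Let $c(s)$ be the expected value of $R(s,a)-\mathrm{KL}(w\|\mathrm{unif})$ in one step from $s$. Equation A.3 gives

$$c+P^\pi h=\mathcal T_Rh-f=h+\lambda-f.$$

With $I=\lceil\tau\log(1/\omega)\rceil$, the mean of Refine$(Z)$ is

$$\sum_{i=0}^{I-1}(P^\pi)^ic=h+I\lambda-(P^\pi)^Ih-\sum_{i=0}^{I-1}(P^\pi)^if.$$

By assumption 1, $\delta'\le\omega HB+H\sup f$. Hence

$$H\delta'\le\frac{(H\delta)^2}4+\omega H^3(3B+1)\le\frac{(H\delta)^2}4+\frac1{2T}.\qquad∎$$

## Appendix E: Proof of Lemma 5

With probability $1/(2C)$, let $n=\beta$. Otherwise let $n=\lfloor MU^{-\beta}\rfloor$, where $U$ is uniform on $(0,1)$. Draw the entries independently from $\pi_0(\cdot|s)$. The event $n>Mz^\beta$ requires $U<1/z$, so assumption 2 holds.

**Coverage.** Fix $\pi\in\Pi_g$, a state $s$, and a set $E$. Put $u=\pi_0(E|s)$ and $y=(Cu)^{1/\beta}$. The case $u=0$ is immediate.

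Suppose $0<y\le1/4$. With probability at least $2y$, the second branch is taken and $U\le4y$. On this event, $nu\ge M/(2\cdot4^\beta C)\ge1$. The menu therefore meets $E$ with probability at least

$$2y(1-1/e)\ge y\ge\pi(E|s).$$

Suppose $y>1/4$. Then $u>1/(4^\beta C)$, so $(1-u)^{M-\beta}\le1/(2C)$. The menu misses $E$ with probability at most

$$\frac{(1-u)^\beta}{2C}+(1-u)^M\le\frac{(1-u)^\beta}C\le\pi(E^c|s).$$

The last step uses $\pi_0(E^c|s)\le g(\pi(E^c|s))$. Together, the two cases show that $\pi\in\Pi_{\rm menu}$.

**Mixing.** Now let $\pi$ be any policy in $\Pi_{\rm menu}$. Applying the definition to $E^c$ gives

$$\pi(E|s)\ge\Pr(\text{all entries lie in }E)\ge\frac{\pi_0(E|s)^\beta}{2C}.$$

Integrating over level sets and using Jensen's inequality, we get $\pi f\ge(\pi_0f)^\beta/(2C)$ whenever $0\le f\le1$.

For states $s,s'$ and a measurable $F\subseteq S$, the mixing of $\pi_0$ gives

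$$P^{\pi_0}(s,F^c)+P^{\pi_0}(s',F)\ge\frac1{\tau_0+1}.$$

One of the two terms is at least $1/(2\tau_0+2)$. Hence $P^\pi(s,F^c)+P^\pi(s',F)\ge1/\tau$, that is,

$$P^\pi(s,F)-P^\pi(s',F)\le1-1/\tau\le e^{-1/\tau}.\qquad∎$$

## Appendix F: Necessity in Theorem 2

Suppose an algorithm has work at most $K'T^\chi$ and regret at most $K'T^{1-\alpha}$. Take a single state, let the actions form a circle of length one, and let $\pi_0$ be uniform. Every reward function is the indicator of the same arc, which has length $u\le1/2$ and is placed uniformly at random.

Put $y=\min\{1,g(u)\}/2$. Let $\pi$ play uniformly on the arc with probability $y$ and follow $\pi_0$ otherwise. We check that $\pi\in\Pi_g$. Concavity gives $g(v)\ge\min\{1,2v\}$. If $v=\pi_0(E)\le1/2$, then

$$\pi(E)\le v+y\min\{1,v/u\}\le g(v),$$

and for $v>1/2$ the inequality $\pi(E)\le g(v)$ is trivial. In the other direction, $\pi_0(E)\le\min\{1,2\pi(E)\}\le g(\pi(E))$. Thus $\pi\in\Pi_g$, and $J_\pi\ge yT$.

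Fix the algorithm's randomness and run it with zero rewards. It evaluates or plays at most $2K'T^\chi$ actions. If the arc contains none of them, the true run is identical and earns nothing. Averaging over the arc gives

$$y\le K'T^{-\alpha}+2K'T^\chi u.$$

Taking $T=\lceil u^{-1/(\chi+\alpha)}\rceil$ shows that $g(u)$ is at most a constant times $u^{\alpha/(\chi+\alpha)}$ for small $u$. Since $g$ is bounded, statement 1 follows. ∎

## Appendix G: Lower Bound in Theorem 3

We use a Gaussian version of the hidden-leaf construction of Kearns et al. (2002). Suppose the work is at most $W\ge T$, and set

$$m=1+\lceil2b^{-2}\log(16W)\rceil,\qquad d=\lceil100\,m(1+b^2)\rceil.$$

**The instance.** Actions lie in $\mathbb R^d$, and $\pi_0=\mathcal N(0,I)$. A state is a list of at most $m$ actions, initially empty. A list of length less than $m$ is extended by the current action with probability $\gamma$ and is emptied otherwise. A list of length $m$ is always emptied. Every policy is therefore $\tau$-mixing.

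Draw $\theta$ uniformly from $\{\pm b/\sqrt d\}^{md}$. The reward is one at full lists $x\in\mathbb R^{md}$ that belong to

$$G_\theta=\{x:\ \langle x,\theta\rangle\ge mb^2,\ \|x\|^2\le(m+1)d\},$$

and zero elsewhere. Let $F$ be the number of steps at which the list is full. It depends only on the coins that empty the list, and

$$\mathbb EF\ge(T-m)(1-\gamma)\gamma^m.$$

**The comparator.** At a list of length $k<m$, use the $(k+1)$th block of $\theta$ as the mean, and use mean zero at full lists. This policy is linear in $\theta$ and lies in $\mathcal G_b$. Given the coins, each of its full lists has law $\mathcal N(\theta,I)$.

The first condition in $G_\theta$ then holds with probability $1/2$. The variable $\|x\|^2$ has mean $md+mb^2\le md+d/2$ and variance $2md+4mb^2\le3md$. By Chebyshev's inequality, the second condition fails with probability at most $12m/d<1/4$. The comparator therefore earns at least $\mathbb EF/4$.

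**The agent.** For any fixed $x$, Hoeffding's inequality gives

$$\Pr_\theta(x\in G_\theta)\le\exp\Big(-\frac{m^2b^2}{2(m+1)}\Big)\le e^{-(m-1)b^2/2}\le\frac1{16W}.$$

Fix all randomness other than $\theta$ and run the agent with zero rewards. It queries or visits at most $2W$ states, which do not depend on $\theta$. With probability at least $7/8$ over $\theta$, none lies in $G_\theta$, and the true run is identical and earns nothing. Otherwise the true run earns at most $F$. Averaged over $\theta$, the agent thus earns at most $\mathbb EF/8$.

It follows that for some $\theta$, provided $T\ge m$,

$$\mathrm{Reg}(T)\ge\frac{\mathbb EF}8\ge\frac{T-m}{64H}\,(16W)^{-2/(\tau b^2)}.$$

If $W=K'T^\chi$, then $m$ and $d$ grow logarithmically in $T$. Regret at most $K'T^{1-\alpha}$ for all $T$ then forces $2\chi/(\tau b^2)\ge\alpha$. ∎

## Appendix H: Proof of Proposition 1

We reduce from unweighted maximum cut, which is NP-hard (Garey, Johnson, & Stockmeyer, 1976). Take a graph with $N$ vertices and $m$ edges. Let the states be independent uniform edges, with $\phi(i,j)=(e_i-e_j)/2$ for the coordinate vectors $e_i$. The reward is $(1-\cos a)/2$, so

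$$\rho(\theta)=\frac12-\frac{e^{-1/2}}{2m}\sum_{(i,j)}\cos\frac{\theta_i-\theta_j}2.$$

This function is convex on $[-1,1]^N$. At a vertex of the cube it equals $c_0+c_1\,\mathrm{cut}(\theta)/m$, for absolute constants $c_0$ and $c_1>0$.

Since $\theta_t$ is independent of $s_t$, the expected reward at step $t$ is $\mathbb E\rho(\theta_t)$. Simulate the algorithm for $T=\mathrm{poly}(N)$ steps, with $T$ large enough that its average regret is at most $c_1/(4m)$. Pick $t$ uniformly, and round the coordinates of $\theta_t$ independently to $\pm1$, preserving their means.

By Jensen's inequality, the expected size of the resulting cut is within $1/4$ of the maximum. Cut sizes are integers, so the cut is maximum with probability at least $3/4$. The algorithm reads only polynomially many digits of the Gaussian samples, and these can be simulated with negligible error. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
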